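# Uniform random generation of acyclic digraphs by halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuipers and Moffa showed that a labelled acyclic digraph on $n$ vertices can be drawn exactly uniformly in time $O(n^3)$ after a setup of time $O(n^5)$, and approximately uniformly in time $O(n^2)$. We give a short proof of a statement which contains both results: exact sampling is possible in expected time $O(n^2)$, with fair coins and no setup. The vertices are split at random into halves, each half is sampled recursively, and random arcs are added from the first half to the second. The result is kept if a greedy topological sort lists the first half first. Uniformity is immediate, and the running time follows from an elementary proof that each attempt succeeds with probability at least $5/9$. No enumeration, generating functions, large integers or asymptotic estimates are needed. A small modification also brings the number of coin tosses down to the asymptotically optimal $n^2/2+o(n^2)$.

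## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG). To test a method for learning such structures, or to judge whether a learnt feature is unusual, one needs random DAGs whose distribution favours no graph over another. The obvious construction, a random triangular adjacency matrix with shuffled labels, does not have this property. It weights each DAG by its number of topological orders.

Melançon et al. (2001) approached the uniform distribution with a Markov chain. Kuipers and Moffa (2015) reached it exactly through Robinson's recursive enumeration, with a setup time of $O(n^5)$ and a time of $O(n^3)$ for each sample. They also gave an approximate sampler running in $O(n^2)$. Rizzi and Tomescu (2013) and Talvitie et al. (2019) obtained further samplers based on counting. Most recently, Gabryelski et al. (2026) found an exact quadratic sampler without preprocessing by extending the theory of Boltzmann sampling.

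In this work we prove the following statement from first principles.

**Theorem.** *Using fair coin tosses and no precomputed data, a DAG on $\{1,\ldots,n\}$ can be drawn exactly uniformly in expected time $O(n^2)$.*

Time is counted in coin tosses and in elementary operations on words of $O(\log n)$ bits. Counting individual bit operations adds only logarithmic factors, which leaves the total well below $n^3$. The bounds of Kuipers and Moffa are also bounds in expectation, since their samplers contain rejection steps. The theorem therefore covers both their exact and their approximate sampler.

The quadratic order is already known from the work above, and our contribution is the algorithm and its proof. The whole argument is in Sections 4.1, 4.3 and 4.4. It uses nothing beyond the inequalities of Bernoulli and Jensen.

The scheme of generating two halves, joining them and starting again on failure is borrowed from the dimerization method for self-avoiding walks (Alexandrowicz 1969; see Madras and Slade 1993, Chapter 9). Joining two digraphs by arcs in one direction is the operation behind the generating functions of Robinson (1973), now called the arrow product. The order we use to decide on rejection is the topological sort of Kahn (1962) with ties broken by label, which Juhász (2023) used to encode DAGs. To our knowledge, the resulting sampler and the bound on its acceptance probability are new.

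## 2 Acyclic digraphs

A DAG is a directed graph with no directed cycle. Its vertices will be labelled by distinct numbers, and $a_n$ denotes the number of DAGs on a given set of $n$ labels. If there is an arc from $u$ to $v$, then $u$ is a *parent* of $v$. A vertex without parents is an *outpoint*, also known as a source. Every nonempty DAG has one.

Repeatedly deleting the outpoint with the smallest label lists all the vertices of a DAG. We call this list its *greedy order*. Every arc points forwards in it.

A set of vertices is *closed* if no arc enters it from outside. The first $k$ vertices of the greedy order always form a closed set, and the closed sets of size one are the outpoints.

## 3 Enumeration and Boltzmann methods

The enumeration method strips off all the outpoints of a DAG at once. The numbers $a_{n,k}$ of DAGs with $k$ outpoints satisfy $a_{n,n}=1$ and

$$
a_{n,k}=\binom nk\sum_{s=1}^{n-k}(2^k-1)^s\,2^{k(n-k-s)}\,a_{n-k,s}\qquad(k<n)
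$$

(Robinson 1977). Kuipers and Moffa tabulate these integers, which have up to order $n^2$ bits. They use the table to draw the sizes of successive layers of outpoints, and then draw the arcs subject to the layering. Their time bounds require an analysis of this arithmetic. Their quadratic sampler relies in addition on the limit theorem of Liskovets (1976) for the number of outpoints, and on a numerical truncation of the limiting law.

Rizzi and Tomescu (2013) control the error made when the table is held in floating point. Talvitie et al. (2019) use inclusion–exclusion recurrences to sample exactly in time $O(n^2)$ after $O(n^3)$ preprocessing. Gabryelski et al. (2026) dispense with tables. They develop a Boltzmann model for graphic generating functions, a new peeling decomposition and a leapfrogging step to reach the exact size. Their sampler evaluates and inverts real generating functions.

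All of these methods compute the probabilities of the choices they make. The method below computes none, and its analysis requires only one inequality about them.

## 4 Halving method

### 4.1 Sampling and uniformity

Let $V$ be a set of $n=k+m$ labels, with $k,m\ge1$. A *trial* consists of the following steps, with independent random choices.

1. Choose a uniform $k$-element subset $A$ of $V$, and put $B=V\setminus A$.
2. Draw a uniform DAG $G_A$ on $A$ and a uniform DAG $G_B$ on $B$.
3. Add each of the $km$ possible arcs from $A$ to $B$ with probability $1/2$, obtaining a DAG $G$.
4. Accept $G$ if the first $k$ vertices of its greedy order form the set $A$.

The sampler returns the one-vertex graph when $n=1$. Otherwise it sets $k=\lfloor n/2\rfloor$ and repeats independent trials until one is accepted, calling itself afresh for step 2 of each trial.

The outcomes of a trial are exactly the pairs $(G,A)$ in which $G$ is a DAG on $V$ and $A$ is a closed set of size $k$. There are $\binom nk2^{km}a_ka_m$ outcomes, all equally likely. Each DAG occurs in exactly one accepted pair. Hence an accepted graph is uniform, and by induction on $n$ the sampler stops almost surely with a uniform DAG.

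The same count shows that a trial is accepted with probability

$$
q(k,m)=\frac{a_{k+m}}{\binom{k+m}{k}2^{km}a_ka_m}. \tag{1}
$$

This expression is symmetric in $k$ and $m$, and its reciprocal is the mean number of closed sets of size $k$ in a uniform DAG on $k+m$ vertices. Writing $X_n$ for the number of outpoints of a uniform DAG on $n$ vertices, we have in particular

$$
q(m,1)=q(1,m)=\frac1{\mathbb E X_{m+1}}. \tag{2}
$$

### 4.2 Illustration of the sampling

Take $n=5$ and suppose that step 1 chooses $A=\{2,5\}$. Let step 2 return the single arc $5\to2$ on $A$ and the single arc $3\to1$ on $B=\{1,3,4\}$. If step 3 adds $2\to3$ and $5\to4$, the greedy order is $(5,2,3,1,4)$ and the graph is accepted. If it adds only $2\to3$, the greedy order starts with $4$ and the trial is discarded.

The first acceptance probabilities, rounded, are as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
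| $q(\lfloor n/2\rfloor,\lceil n/2\rceil)$ | 0.750 | 0.694 | 0.628 | 0.610 | 0.591 |

Two graphs of half the size have together about half as many pairs of vertices as the whole. For quadratic time we therefore want these probabilities to stay above a constant greater than $1/2$.

### 4.3 Acceptance probability

We now prove that

$$
q(k,m)\ge\frac59\qquad\text{for all }k,m\ge1. \tag{3}
$$

**When a trial fails.** Let $u_1,\ldots,u_k$ be the greedy order of $G_A$. Say that $v\in B$ *interrupts* if, for some $i$, we have $v<u_i$ and $v$ has no parent among $u_i,\ldots,u_k$.

Suppose that the greedy order of $G$ begins with $u_1,\ldots,u_{i-1}$, where $i\le k$. Once these are deleted, the smallest outpoint in $A$ is $u_i$. The outpoints in $B$ are those outpoints of $G_B$ with no parent among $u_i,\ldots,u_k$. The next vertex is thus $u_i$, unless one of the latter is smaller, in which case it lies in $B$. So the trial is accepted if and only if no outpoint of $G_B$ interrupts.

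**Making the interruptions independent.** Only the relative order of the labels matters. For the analysis we may therefore carry out steps 2 and 3 on two fixed sets $A$ and $B$, and then give all the vertices independent uniform labels in $[0,1]$. The ranks of these labels form a uniform permutation independent of the arcs, so replacing labels by ranks recovers the distribution of a trial.

Let $F_k$ be the conditional probability, given $G_A$ and the labels in $A$, that a specified vertex of $B$ does not interrupt. Its distribution does not depend on $m$, and it is independent of $G_B$. Given $G_A$, the labels in $A$ and $G_B$, whether $v$ interrupts depends only on its own label and its own $k$ coins from step 3. These are independent for different $v$, and so

$$
q(k,m)=\mathbb E\big[F_k^{\,X_m}\big],\qquad\text{with }F_k\text{ and }X_m\text{ independent.} \tag{4}
$$

When $k=1$, a vertex interrupts if its label is below that of $u_1$ and the arc from $u_1$ is absent. Thus $F_1=1-U/2$, where the label $U$ of $u_1$ is uniform on $[0,1]$. This gives $\mathbb EF_1=3/4$ and $\mathbb EF_1^2=7/12$.

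**One inequality, used twice.** For $0\le f\le1$ and an integer $x\ge1$, Bernoulli's inequality gives $f^x\ge f-(x-1)f(1-f)$. Inserting this in (4) and using independence,

$$
\mathbb EX_m\le\frac32\quad\Longrightarrow\quad q(k,m)\ge\frac{\mathbb EF_k+\mathbb EF_k^2}{2}. \tag{5}
$$

First take $k=1$. If $\mathbb EX_m\le3/2$, then $q(1,m)\ge\frac12\left(\frac34+\frac7{12}\right)=\frac23$, and (2) gives $\mathbb EX_{m+1}\le3/2$. Since $X_1=1$, induction shows that $\mathbb EX_m\le3/2$ and $q(1,m)\ge2/3$ for every $m$.

Now let $k$ be arbitrary. By (4) and (2), $\mathbb EF_k=q(k,1)=q(1,k)\ge2/3$. Hence $\mathbb EF_k^2\ge4/9$ by Jensen's inequality, and (5) gives

$$
q(k,m)\ge\frac12\left(\frac23+\frac49\right)=\frac59 ,
$$

which proves (3).

### 4.4 Computational time and space complexity

Outside its recursive calls, a trial takes expected time $O(n^2)$. The subset comes from a random shuffle, at a cost of $O(n\log n)$ tosses on average. Assembling the adjacency matrix takes $O(n^2)$. The greedy order is found in $n$ scans of length $n$, by keeping a count of the undeleted parents of each vertex. Let $c(n-1)^2$ bound this cost for all $n\ge2$, including the cost of any calls on single vertices.

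Let $T(n)$ be the expected total time, with $T(1)=0$. By (3) the mean number of trials is at most $9/5$. Whether a trial is run depends only on the earlier ones, so the expected total is the mean number of trials times the mean cost of one. With $k=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$,

$$
T(n)\le\frac95\Big(T(k)+T(m)+c(n-1)^2\Big). \tag{6}
$$

Both $k-1$ and $m-1$ are at most $(n-1)/2$. Induction on $n$ now gives

$$
T(n)\le\frac95\left(2\cdot\frac{18c}{4}+c\right)(n-1)^2=18c\,(n-1)^2 .
$$

This completes the proof of the theorem. $\square$

The matrices held along the recursion shrink geometrically, so the space used is $O(n^2)$ bits.

## 5 Large DAGs with fewer coin tosses

The sampler above discards many arcs. We can avoid this by running the recursion on greedy orders alone and drawing the arcs once, at the end. The number of tosses then has the optimal leading term $n^2/2$, first achieved by Gabryelski et al. (2026).

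### 5.1 The DAGs with a given greedy order

Let $\pi=(v_1,\ldots,v_n)$ be an ordering of $V$. If some vertex before $v_j$ is larger than $v_j$, let $v_i$ be the last such vertex. Call $\{v_i,\ldots,v_{j-1}\}$ the *window* of $v_j$, and let $d_j=j-i$ be its size. Otherwise $v_j$ has no window, and we put $d_j=\infty$.

A digraph whose arcs all point forwards in $\pi$ has greedy order $\pi$ exactly when, for all $i<j$ with $v_i>v_j$, the vertex $v_j$ has a parent among $v_i,\ldots,v_{j-1}$. For each $j$ the largest such $i$ gives the strongest condition. So the requirement is that every vertex with a window has a parent in it. This is the analogue for DAGs of the lexicographic normal form criterion of Anisimov and Knuth (1979).

The conditions for different vertices involve disjoint sets of arcs. The number of DAGs with greedy order $\pi$ is therefore

$$
2^{\binom n2}w(\pi),\qquad w(\pi)=\prod_{j=1}^n\left(1-2^{-d_j}\right). \tag{7}
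$$

To draw one of them uniformly, toss a coin for every forward pair, and toss the coins from a window to its vertex again for as long as they produce no arc. A window of size $d$ costs on average $d/(2^d-1)\le1$ extra tosses. This step therefore uses at most $\binom n2+n$ tosses on average.

### 5.2 Recursively generating the order

Condition a trial on the greedy orders $\sigma$ of $G_A$ and $\tau$ of $G_B$. The accepted outcomes are the DAGs whose greedy order is the concatenation $\sigma\tau$. By (7), the conditional probability of acceptance is

$$
\frac{w(\sigma\tau)}{w(\sigma)w(\tau)}=\prod_{j>k,\ \ j-d_j\in\{1,\ldots,k\}}\left(1-2^{-d_j}\right), \tag{8}
$$

with the $d_j$ taken in $\sigma\tau$. The factors for all other vertices cancel, because concatenation leaves existing windows unchanged.

We may thus generate only $\sigma$ and $\tau$ recursively, and accept $\sigma\tau$ with probability (8). By induction, the output is distributed as the greedy order of a uniform DAG, and trials are still accepted with probability $q(k,m)$.

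All the $d_j$ are found in time $O(n)$ with a stack, as in Appendix A. Each factor of (8) is simulated by tossing until a head appears or $d_j$ tails have been seen, which takes at most two tosses on average. A trial now costs $O(n\log n)$ outside its recursive calls. Since $2\cdot\frac95<2^{1.85}$, the induction following (6) works with exponent $1.85$ in place of $2$.

Together with Section 5.1, this gives an exactly uniform DAG in expected time $O(n^2)$, with on average

$$
\binom n2+O(n^{1.85})
$$

coin tosses. No exact sampler can stop after fewer than $\log_2a_n\ge\binom n2$ tosses, since a shorter run would give its output a probability above $1/a_n$. The leading term is therefore optimal. The rejection phase of Gabryelski et al. is faster than ours, taking linear time when real arithmetic is available.

## 6 Restrictions and variations

### 6.1 Connected DAGs

A DAG on $n\ge2$ vertices which is not weakly connected has a component of size $k\le n/2$. By (1) and (3), the proportion of such DAGs is at most

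$$
\sum_{k=1}^{\lfloor n/2\rfloor}\binom nk\frac{a_ka_{n-k}}{a_n}\le\frac95\sum_{k=1}^{\lfloor n/2\rfloor}2^{-k(n-k)}\le\frac9{10}\,n\,2^{1-n}\le\frac9{10}.
$$

Discarding disconnected outputs therefore gives a uniform connected DAG in expected time $O(n^2)$.

### 6.2 Weighted sample

Fix $0<p<1$, and give a DAG with $l$ arcs the weight $p^l(1-p)^{\binom n2-l}$. Let $\hat a_n$ be the total weight, and use coins of bias $p$ in step 3.

Inductively, an outcome $(G,A)$ has probability equal to the weight of $G$ divided by $\binom nk\hat a_k\hat a_m$. The sampler thus returns each DAG with probability proportional to its weight. The acceptance probability is $\hat a_n/\big(\binom nk\hat a_k\hat a_m\big)$, and (2) and (4) hold for the weighted distribution by the same arguments.

Now $F_1=1-(1-p)U$, which is at least $1-U/2$ when $p\ge1/2$. In that range (3) and the quadratic time bound follow as before, counting a biased toss as one operation. For $p<1/2$ the sampler remains exact, but we claim no such bound.

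## 7 Conclusions

Uniform DAGs can be generated without counting them. The greedy order selects one way of cutting each DAG in two, which makes rejection sampling exact. A uniform DAG has on average at most $3/2$ outpoints, which makes rejection rare enough for quadratic time.

The constant $5/9=0.555\ldots$ is close to the best possible. The known asymptotic formula $a_n\sim n!\,2^{\binom n2}/(M\rho^n)$, with $M=0.574\ldots$ and $\rho=1.488\ldots$ (Robinson 1973; Stanley 1973), shows through (1) that $q(k,m)\to M$ as $k,m\to\infty$. Our proof makes no use of this formula.

Enumeration remains the appropriate tool when the numbers $a_n$ or an explicit numbering of the DAGs are wanted. We have also not treated bounds on the number of parents, for which we refer to Kuipers and Moffa (2015) and Talvitie et al. (2019).

## Appendix A Pseudocode for uniform DAG sampling

The code below implements the version in Section 5.

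```
Windows(v[1..n]):
    S <- empty stack
    for j = 1 to n:
        while S is nonempty and v[top(S)] < v[j]: pop S
        d[j] <- infinity if S is empty, otherwise j - top(S)
        push j on S
    return d

Order(V):
    n <- |V|;  k <- floor(n/2)
    if n = 1: return the one-element list V
    repeat
        A <- uniform k-element subset of V
        v <- Order(A) followed by Order(V \ A)
        d <- Windows(v);  accept <- true
        for each j > k with 1 <= j - d[j] <= k:
            with probability 2^(-d[j]): accept <- false
    until accept
    return v

UniformDAG(n):
    v <- Order({1,...,n});  d <- Windows(v)
    for j = 2 to n:
        for i = 1 to j-1: toss a coin for the arc v[i] -> v[j]
        while d[j] is finite and v[j] has no parent in its window:
            for i = j-d[j] to j-1: toss again for the arc v[i] -> v[j]
    return the resulting graph
```
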